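# A qualification barrier for the stability of regularized Koopman approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman operator of a stationary process is a contraction, but its data-driven approximations may have eigenvalues outside the unit disk. We determine how much regularization prevents this in reproducing kernel Hilbert spaces. For $m$ independent snapshot pairs and a regular method of qualification $p\ge1$, the critical regularization parameter is, up to a logarithmic factor, $m^{-2/(p+2)}$ if $p\le2$ and $m^{-1/p}$ if $p\ge2$. For the Tikhonov method it is $m^{-2/3}$. Above this threshold we bound the sampling error uniformly over all powers of the approximation, without mixing or source conditions. We also show that no method of qualification at least 2 can combine stability with the accuracy $O(m^{-1/4})$.

*Key words:* Koopman operator, general regularization scheme, qualification, spectral radius, reproducing kernel Hilbert space.

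## 1 Introduction

Learning a Koopman operator on a reproducing kernel Hilbert space (RKHS) requires regularization, for instance by the Tikhonov method [6] or by spectral cut-off [12]. Pereverzyev and Solodky [11] treated these methods together within the general regularization scheme. For an invariant RKHS and $m$ independent snapshot pairs, they obtained the accuracy $O(m^{-1/4})$ with the parameter $\alpha\asymp m^{-1/2}$. This order is the same for all the usual methods.

Prediction, however, uses powers of the learned operator. The powers of the true operator are contractions, while a single learned eigenvalue outside the unit disk can make forecasts diverge exponentially. We therefore ask: *for which methods and which $\alpha$ does the general regularization scheme produce a stable dynamical model?*

For a given finite-dimensional data set, the amount of regularization that enforces stability can be computed from a generalized eigenvalue problem [14]. Sampling errors of Koopman eigenvalues have been studied for compact self-adjoint operators [7] and for finite dictionaries [15]. Forecasting bounds uniform in time were obtained in [5] for geometrically mixing systems. To our knowledge, the critical order of $\alpha$ has not been determined, even for the Tikhonov method.

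We show that this order is governed by the qualification $p$, through the exponent

$$\kappa=\max\{1+p/2,\;p\}.\tag{1.1}$$

If $m\alpha^\kappa$ exceeds a multiple of $\log^2m$, regular methods are stable with high probability for every system and every normalized kernel. If $m\alpha^\kappa\to0$, stability fails already for diffusions with constant coefficients. Consequently, for regular methods the choice $\alpha\asymp m^{-1/2}$ guarantees stability exactly when $p<2$. This conflict between order and stability resembles Dahlquist's barrier for multistep methods [3].

Section 2 fixes the setting. Section 3 introduces regular methods and proves three auxiliary estimates. The main results, Theorems 4.1 and 4.2, are proved in Section 4.

## 2 Definitions, notation and concepts

Let $X_t$ solve a stochastic differential equation (SDE) with Lipschitz coefficients on $\mathcal X\subset\mathbb R^d$, and let $\mu$ be an invariant probability measure. The Koopman operators $(K^tf)(x)=\mathbb E[f(X_t)\mid X_0=x]$ are contractions on $L_{2,\mu}$, whose norm we denote by $\|\cdot\|_\mu$. Fix $t>0$ and write $(x,y)$ for the pair $(X_0,X_t)$ with $X_0\sim\mu$. The following assumptions hold throughout.

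**Assumption 2.1.** *The kernel $k$ is real, measurable and positive semidefinite, $k(x,x)\le1$, and its RKHS $H$ is separable.*

**Assumption 2.2.** *The observed pairs $(x_j,y_j)$, $1\le j\le m$, are independent copies of $(x,y)$.*

We complexify $H$ and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm. Let $(a\otimes b)f=\langle f,b\rangle a$ and $\Phi(x)=k(x,\cdot)$. The covariance and cross-covariance operators are

$$C=\mathbb E\,\Phi(x)\otimes\Phi(x),\qquad B=\mathbb E\,\Phi(x)\otimes\Phi(y).$$

Replacing $\mathbb E$ by the sample mean $\hat{\mathbb E}$ gives $\hat C$ and $\hat B$. Note that $\operatorname{tr}C\le1$ and $\|f\|_\mu=\|C^{1/2}f\|$. The spectral radius is denoted by $\operatorname{spr}$.

We use the following form of Bernstein's inequality [8, formula (3.9), Corollary 3.1 and Section 3.2].

**Proposition 2.1.** *Let $Z=Z(x,y)$ be a Hilbert–Schmidt operator between separable Hilbert spaces with*

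$$\|Z\|\le a_1,\qquad\|\mathbb EZZ^*\|,\ \|\mathbb EZ^*Z\|\le a_2,\qquad\mathbb E\|Z\|_{HS}^2\le a_2a_3,\quad a_3\ge1.$$

*Then, with probability at least $1-\delta$ and an absolute constant $\gamma$,*

$$\|(\hat{\mathbb E}-\mathbb E)Z\|\le\gamma\left(\sqrt{\frac{a_2\log(2a_3/\delta)}m}+\frac{a_1\log(2a_3/\delta)}m\right).$$

If $Z$ has rank one, we may take $a_3=\max\{1,a_1^2/a_2\}$. Below, $\gamma$ stands for positive constants that depend only on the regularization method.

## 3 General regularization scheme

Following [1, 11], a method is a family of functions $g_\alpha:[0,1]\to\mathbb R$, $0<\alpha\le1$, with $|g_\alpha(\lambda)|\le\gamma_0/\alpha$ and $\lambda|g_\alpha(\lambda)|\le\gamma_0$ for some $\gamma_0\ge1$. Its qualification is at least $p$ if

$$\lambda^p|1-\lambda g_\alpha(\lambda)|\le\gamma_p\alpha^p.\tag{3.1}$$

The learned operator and its population counterpart are

$$\hat K_\alpha=g_\alpha(\hat C)\hat B,\qquad K_\alpha=g_\alpha(C)B.$$

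Where $g_\alpha\neq0$, put $h_\alpha(\lambda)=1/g_\alpha(\lambda)-\lambda$.

**Definition 3.1.** A method is *regular of order $p\ge1$* if $h_\alpha\in C^2[0,1]$ and

$$h_\alpha(\lambda)\ge\gamma^{-1}\alpha^p(\lambda+\alpha)^{1-p},\qquad|h_\alpha^{(j)}(\lambda)|\le\gamma\alpha^p(\lambda+\alpha)^{1-p-j},\quad j=0,1,2.$$

For such a method $\lambda+h_\alpha(\lambda)\asymp\lambda+\alpha$ and $1-\lambda g_\alpha(\lambda)\asymp\alpha^p(\lambda+\alpha)^{-p}$, so the qualification is exactly $p$. The Tikhonov method has $h_\alpha\equiv\alpha$ and is regular of order 1. The iterated Tikhonov method has $h_\alpha(\lambda)=\lambda/((1+\lambda/\alpha)^p-1)$ and is regular of order $p$, also for fractional $p\ge1$.

In the rest of this section the method is regular of order $p$. We fix $\delta\in(0,1)$, put $L=\log(3m/\delta)$, and assume

$$m\alpha^\kappa\ge\gamma_*L^2,\tag{3.2}$$

where $\gamma_*\ge1$ is sufficiently large and depends only on the method. Set

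$$V=\alpha^{-\kappa},\qquad T=\alpha^{-\max\{2,p\}},\qquad\tau=V/T,\qquad\Pi=h_\alpha(C),\qquad\hat\Pi=h_\alpha(\hat C).$$

Then $\alpha\le\tau\le1$, $\tau V=\alpha^{-p}$ and $\alpha^{-p}\le V\le m$. Definition 3.1 gives

$$\gamma^{-1}\alpha^pI\le\Pi,\ \hat\Pi\le\gamma\alpha I,\qquad\Pi^{-1}\le\gamma(\alpha^{-1}I+TC).\tag{3.3}$$

For the last inequality, use $(1+\lambda/\alpha)^{p-1}\le1+\lambda/\alpha$ if $p\le2$, and $\lambda^{p-1}\le\lambda$ if $p\ge2$.

Our first estimate rests on the Schur multiplier technique of Birman and Solomyak [2].

**Proposition 3.1.** *With probability at least $1-\delta$,*

$$\|\Pi^{-1/2}(\hat\Pi-\Pi)\Pi^{-1/2}\|\le\gamma L\sqrt{\alpha T/m}.$$

*Proof.* Proposition 2.1 with $a_1=a_2=a_3=1/\alpha$ gives

$$\|(C+\alpha)^{-1/2}(\hat C-C)(C+\alpha)^{-1/2}\|\le\gamma\sqrt{L/(m\alpha)}\le1/2.$$

Hence $E=(\hat C+\alpha)^{-1/2}(\hat C-C)(C+\alpha)^{-1/2}$ also satisfies $\|E\|\le\gamma\sqrt{L/(m\alpha)}$.

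Introduce the variable $s=\log(1+\lambda/\alpha)\in[0,\ell]$, where $\ell=\log(1+1/\alpha)\in[\log2,L]$, and let $\varphi(s)=\log h_\alpha(\lambda)$. By Definition 3.1,

$$|\varphi'|+|\varphi''|\le\gamma,\qquad|\varphi(s)-\varphi(s')|\le(p-1)|s-s'|+\gamma.$$

Therefore the function

$$F(s,s')=\frac{\sinh\frac12(\varphi(s)-\varphi(s'))}{\sinh\frac12(s-s')},$$

extended continuously to the diagonal, satisfies $|F|+|\partial_sF|\le\gamma e^{(p-2)|s-s'|/2}$. This is immediate for $|s-s'|\ge1$. For $|s-s'|\le1$ it follows by writing $\varphi(s)-\varphi(s')=(s-s')\int_0^1\varphi'(s'+r(s-s'))\,dr$. In the Sobolev space $\mathcal W=W_2^1(0,\ell)$ we obtain

$$\sup_{s'}\|F(\cdot,s')\|_{\mathcal W}^2\le\gamma L\alpha^2T.$$

Moreover, $F(s,s')=\langle F(\cdot,s'),r_s\rangle_{\mathcal W}$, where $r_s$ represents evaluation at $s$ and $\|r_s\|_{\mathcal W}\le\gamma$.

Let $Y=\hat\Pi^{1/2}\Pi^{-1/2}$. Take orthonormal eigenbases $(\hat v_i)$ of $\hat C$ and $(v_j)$ of $C$, with eigenvalues corresponding to $\hat s_i$ and $s_j$. Then

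$$\langle(Y-(Y^*)^{-1})v_j,\hat v_i\rangle=F(\hat s_i,s_j)\langle Ev_j,\hat v_i\rangle.$$

Entrywise multiplication by a matrix of inner products $\langle b_j,c_i\rangle$ increases the operator norm at most by the factor $\sup\|b_j\|\sup\|c_i\|$. Thus

$$\epsilon:=\|Y-(Y^*)^{-1}\|\le\gamma L\sqrt{\alpha T/m},$$

and $\epsilon\le1$ by (3.2). Since $\|Y^*Y-I\|\le\epsilon\|Y\|$, we get $\|Y\|\le2$ and then $\|Y^*Y-I\|\le2\epsilon$, as required. □

For complex $|\omega|\le1$ define

$$M=C+\Pi-\omega B=(C+\Pi)(I-\omega K_\alpha),\qquad\hat M=\hat C+\hat\Pi-\omega\hat B=(\hat C+\hat\Pi)(I-\omega\hat K_\alpha).$$

With $d_\omega=\Phi(x)-\bar\omega\Phi(y)$ we have $C-\omega B=\mathbb E\,\Phi(x)\otimes d_\omega$. The symbol $\oint$ denotes the mean over $|\omega|=1$. The next proposition uses the energy identity for stationary pairs, familiar from temporal difference learning [10, 13].

**Proposition 3.2.** *The operator $M$ is invertible for $|\omega|\le1$. Let $G=M^{-1}$, $w=G^*d_\omega$ and $u_j=K_\alpha^jf$. For all $f,v\in H$,*

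$$\|\Pi^{1/2}G\Pi^{1/2}\|\le1,\qquad\mathbb E\,w\otimes w\le\Pi^{-1},\tag{3.4}$$

$$\mathbb E\|\Pi^{1/2}w\|^2\le\gamma/\alpha,\qquad\mathbb E\|w\|^2\le\gamma T,\tag{3.5}$$

$$\|u_n\|_\mu^2+\sum_{j=1}^n\Big(\mathbb E|u_j(x)-u_{j-1}(y)|^2+2\|\Pi^{1/2}u_j\|^2\Big)=\|f\|_\mu^2,\tag{3.6}$$

$$\oint\|\Pi^{1/2}G^*C^{1/2}v\|^2\le\|v\|^2.\tag{3.7}$$

*Proof.* Put $D=\mathbb E\,d_\omega\otimes d_\omega$, so that $\langle Du,u\rangle=\mathbb E|u(x)-\omega u(y)|^2$. Since $x$ and $y$ have the same distribution, $D\le4C$ and

$$M+M^*=D+(1-|\omega|^2)C+2\Pi.$$

Thus $M$ is invertible by the Lax–Milgram lemma. For $u=Gb$,

$$\langle(D+2\Pi)u,u\rangle\le2\operatorname{Re}\langle b,u\rangle\le\|\Pi^{-1/2}b\|^2+\|\Pi^{1/2}u\|^2.$$

Hence $\|(D+\Pi)^{1/2}G\Pi^{1/2}\|\le1$, which implies (3.4). It also gives

$$\mathbb E\|\Pi^{1/2}w\|^2=\|D^{1/2}G\Pi^{1/2}\|_{HS}^2\le\operatorname{tr}D(D+\Pi)^{-1}\le\operatorname{tr}4C(4C+\Pi)^{-1}\le\gamma/\alpha.$$

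Here we applied the monotonicity of $A\mapsto\operatorname{tr}A(I+A)^{-1}$ to $A=\Pi^{-1/2}D\Pi^{-1/2}$. By (3.3), $I\le\gamma(\alpha^{-1}\Pi+TC\Pi)$. Together with (3.4), this yields $\mathbb E\|w\|^2\le\gamma(\alpha^{-2}+T\operatorname{tr}C)\le\gamma T$.

To obtain (3.6), take the inner product of $(C+\Pi)u_j=Bu_{j-1}$ with $u_j$, substitute

$$2\operatorname{Re}\langle Bu_{j-1},u_j\rangle=\|u_{j-1}\|_\mu^2+\|u_j\|_\mu^2-\mathbb E|u_j(x)-u_{j-1}(y)|^2,$$

and sum over $j$.

Finally, $\tilde K=(C+\Pi)^{-1}B^*$ is the operator $K_\alpha$ of the reversed pair $(y,x)$. For $f=(C+\Pi)^{-1}C^{1/2}v$ we have $G^*C^{1/2}v=\sum_{j\ge0}\bar\omega^j\tilde K^jf$. By Parseval's identity and (3.6) for $\tilde K$, the left side of (3.7) is at most $\|\Pi^{1/2}f\|^2+\|f\|_\mu^2\le\|v\|^2$. □

Under (3.2) the perturbation $(\hat M-M)G$ need not have small norm. The main step is to construct a similarity transformation that makes it small.

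**Proposition 3.3.** *Let $Q=I+\alpha T\Pi$. With probability at least $1-\delta$, for all $|\omega|\le1$ the operator $\hat M$ is invertible and*

$$\|\Pi^{-1/2}M\hat M^{-1}Q^{1/2}\|\le\gamma\sqrt V.$$

*Proof.* First fix $\omega$ and define the deterministic operators

$$\Gamma=T^{-1}\mathbb E\big[\|Q^{1/2}w\|^2\,\Phi(x)\otimes\Phi(x)\big],\qquad S=(\Gamma+\tau Q)^{1/2}.$$

By (3.5), $\operatorname{tr}\Gamma\le\gamma$. Using (3.3) and $\tau\alpha T=\alpha V\le\alpha^{-p}$, we find

$$\|S^{-1}\|^2,\ \|S^{-1}Q^{1/2}\|^2\le\frac1\tau,\qquad\|S^{-1}\Pi^{1/2}\|^2\le\frac1{\tau\alpha T},\qquad\|S\Pi^{-1/2}\|^2\le\gamma\alpha^{-p}.\tag{3.8}$$

With $Z=S^{-1}\Phi(x)\otimes Sw$,

$$R:=S^{-1}(\hat M-M)GS=(\hat{\mathbb E}-\mathbb E)Z+S^{-1}(\hat\Pi-\Pi)GS.$$

By Proposition 3.1, (3.4) and (3.8), the second term has norm at most

$$\gamma(\tau\alpha T)^{-1/2}L\sqrt{\alpha T/m}\;\alpha^{-p/2}=\gamma L\sqrt{V/m}.$$

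For the first term, (3.3), (3.4) and (3.8) give

$$\|Z\|\le\gamma\tau^{-1/2}\alpha^{-p}\le\gamma V,\qquad\|\mathbb EZ^*Z\|\le\tau^{-1}\|S\Pi^{-1}S\|\le\gamma V.$$

Since $\|Sw\|^2=\langle\Gamma w,w\rangle+\tau\|Q^{1/2}w\|^2$, the definition of $\Gamma$ gives

$$\|\mathbb EZZ^*\|\le\tau^{-1}\mathbb E\langle\Gamma w,w\rangle+\tau T\|S^{-1}\Gamma S^{-1}\|\le\tau^{-1}\|\Pi^{-1}\|\operatorname{tr}\Gamma+\tau T\le\gamma V.$$

Proposition 2.1 therefore applies with $a_1=a_2=a_3=\gamma V$. By a union bound, with probability at least $1-\delta$ we have $\|R\|\le\gamma L\sqrt{V/m}$ at every point of an $m^{-4}$-net of the closed unit disk with at most $\gamma m^8$ points.

For any other $\omega$, use the operator $S$ of a nearest net point. We have $\|G\|\le\gamma m$, so $\omega\mapsto(\hat M-M)G$ has Lipschitz constant at most $\gamma m^2$. Also $\|S\|\|S^{-1}\|\le\gamma m$. Passing from the net point to $\omega$ thus changes $R$ by at most $\gamma/m$. By (3.2), $\|R\|\le1/2$ on the whole disk. Consequently $\hat M$ is invertible and

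$$M\hat M^{-1}=S(I+R)^{-1}S^{-1}.$$

The claimed bound follows from (3.8). □

## 4 Main results

We begin with the sufficient condition. It requires neither mixing nor invariance of $H$.

**Theorem 4.1.** *Let the method be regular of order $p\ge1$, and let (3.2) hold. Then, with probability at least $1-\delta$,*

$$\operatorname{spr}\hat K_\alpha<1,\qquad\sup_{n\ge1}\|\hat K_\alpha^n-K_\alpha^n\|_{H\to L_{2,\mu}}\le\frac{\gamma L}{\sqrt{m\alpha^\kappa}}.$$

*In particular, $\sup_n\|\hat K_\alpha^n\|_{H\to L_{2,\mu}}\le1+\gamma L/\sqrt{m\alpha^\kappa}$.*

*Proof.* We use three probabilistic estimates, each at level $\delta/3$. By Proposition 3.3, $I-\omega\hat K_\alpha$ is invertible for all $|\omega|\le1$. Hence $\operatorname{spr}\hat K_\alpha<1$.

Let $u_j=K_\alpha^jf$ and $\Delta_j=\hat K_\alpha^jf-u_j$. Then $\Delta_0=0$ and $(\hat C+\hat\Pi)\Delta_j-\hat B\Delta_{j-1}=-b_j$, where

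$$b_j=(\hat{\mathbb E}-\mathbb E)\big[\Phi(x)(u_j(x)-u_{j-1}(y))\big]+(\hat\Pi-\Pi)u_j.$$

Consider the operator $Z:H\to\ell_2(H)$ given by $Zf=\big(\Phi(x)(u_j(x)-u_{j-1}(y))\big)_{j\ge1}$. By (3.6) and (3.3),

$$\mathbb E\|Z\|_{HS}^2\le\operatorname{tr}C\le1,\qquad\|Zf\|^2\le4\sum_{j\ge0}\|u_j\|^2\le\gamma\alpha^{-p}\|f\|^2.$$

Proposition 2.1 and (3.2) give $\|(\hat{\mathbb E}-\mathbb E)Z\|\le\gamma\sqrt{L/m}$. Since $Q\ge I$ and $Q\ge\alpha T\Pi$, Proposition 3.1 and (3.6) now imply, for all $f$ simultaneously,

$$\sum_{j\ge1}\|Q^{-1/2}b_j\|^2\le\gamma L^2\|f\|^2/m.\tag{4.1}$$

The series $\Delta(\omega)=\sum\omega^j\Delta_j$ and $b(\omega)=\sum\omega^jb_j$ converge on the closed unit disk, and $\hat M\Delta=-b$. For $v\in H$ it follows that

$$\langle C^{1/2}\Delta_n,v\rangle=-\oint\bar\omega^n\big\langle\Pi^{-1/2}M\hat M^{-1}b,\ \Pi^{1/2}G^*C^{1/2}v\big\rangle.$$

By the Cauchy–Schwarz inequality, Proposition 3.3, (4.1) and (3.7), the modulus is at most $\gamma L\sqrt{V/m}\,\|f\|\|v\|$ for every $n$. This proves the error bound. The last assertion follows from (3.6). □

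**Corollary 4.1.** *If, in addition, $\|K^{jt}\|_{H\to H}\le A$ for $1\le j\le n$, then on the same event*

$$\|\hat K_\alpha^n-K^{nt}\|_{H\to L_{2,\mu}}\le\gamma\Big(A\sqrt{n\alpha}+\frac L{\sqrt{m\alpha^\kappa}}\Big).$$

*Proof.* Let $f_j=K^{jt}f$ and $v_j=K_\alpha^jf-f_j$. Since $Cf_j=Bf_{j-1}$, we have $(C+\Pi)v_j-Bv_{j-1}=-\Pi f_j$. The inner product with $v_j$ gives

$$\|v_j\|_\mu^2-\|v_{j-1}\|_\mu^2\le\tfrac12\|\Pi^{1/2}f_j\|^2\le\gamma\alpha A^2\|f\|^2.$$

Sum over $j$ and apply Theorem 4.1. □

We next show that the exponent $\kappa$ is sharp. Here the method need not be regular.

**Theorem 4.2.** *Let the method have qualification at least $p\ge1$, and let $\alpha=\alpha_m$. In each of the following cases there are SDEs and kernels, depending on $m$, such that all $K^s$, $s\ge0$, are contractions on $H$ and the stated conclusion holds.*

*(i) If $m\alpha^p=O(1)$, then $\liminf_m\mathbb P(\operatorname{spr}\hat K_\alpha>1)>0$.*

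*(ii) If $m\alpha^\kappa\to0$, then $\mathbb P(\operatorname{spr}\hat K_\alpha>1)\to1$.*

*Proof.* After rescaling time, $t=1$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The diffusions below become linear SDEs when $\mathbb T$ is embedded as the unit circle. In both examples $\mu$ is uniform, and $\xi\sim\mathcal N(0,1)$ denotes the Brownian increment, which is independent of $x$.

*Step 1: assertion (i), and assertion (ii) for $p\ge2$.* Fix $N$. On $\mathbb T\times\{1,\dots,N\}$ let $d\theta=m^{-1/2}dW_t$ and keep the second coordinate $l$ constant. Take

$$k((\theta,l),(\theta',l'))=\cos\theta\cos\theta'\,\mathbf 1_{l=l'}.$$

Each $K^s$ acts on $H$ as multiplication by $e^{-s/(2m)}$. The operators $\hat C$ and $\hat B$ are diagonal, with entries $\hat c_l$ and $\hat b_l$, and $\hat c_l\to1/(2N)$ in probability. Taylor's formula gives

$$m(\hat b_l-\hat c_l)=-\sum_{j:\,l_j=l}\Big(\frac{\xi_j\cos\theta_j\sin\theta_j}{\sqrt m}+\frac{\xi_j^2\cos^2\theta_j}{2m}\Big)+o_P(1).$$

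By the central limit theorem, the variables $m(\hat b_l/\hat c_l-1)$ converge jointly to independent $\mathcal N(-1/2,N/2)$ variables.

The eigenvalues of $\hat K_\alpha$ are $\hat c_lg_\alpha(\hat c_l)\cdot\hat b_l/\hat c_l$. By (3.1), with probability tending to one,

$$|\hat c_lg_\alpha(\hat c_l)-1|\le\gamma_p(4N\alpha)^p.$$

Taking $N=1$ proves (i). If $m\alpha^p\to0$, the probability that no eigenvalue exceeds 1 tends to $\mathbb P(\xi\le(2N)^{-1/2})^N\le0.8^N$. Letting $N$ grow sufficiently slowly proves (ii) for $p\ge2$.

*Step 2: the example for $1\le p<2$.* Now $\kappa=1+p/2$. Let $N=\lceil a_mm^{1/\kappa}\rceil$, where $a_m\to\infty$ so slowly that $a_m\le\log m$ and $N\alpha\to0$. Let $J$ be the least integer with $J\ge N^{p/2}$ and $J\equiv3\pmod4$. Put $\sigma=1/J$ and $\varepsilon=N/m$. Then

$$\varepsilon\log m\to0,\qquad\sigma+m^{-1/2}=o(\varepsilon),\qquad\alpha^p=o(\sigma^2),\qquad N^{-1}=O(\sigma).\tag{4.2}$$

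On $\mathbb T^2$ consider $d\theta=\frac\pi2dt+\sigma\,dW_t$, $d\vartheta=0$, with the kernel

$$k(x,x')=\frac12\cos(\theta-\theta')+\frac1{2N}\sum_{j=1}^N\cos\big(J(\theta-\theta')+j(\vartheta-\vartheta')\big).$$

The space $H$ is spanned by $2N+2$ characters $e_l$. They satisfy $Ce_l=\lambda_le_l$ and $e_l(y)=\chi_l(\xi)e_l(x)$, with the following values.

| $e_l$ | $\lambda_l$ | $\chi_l$ |
|---|---|---|
| $e_0=e^{i\theta}$ | $1/4$ | $ie^{i\sigma\xi}$ |
| $e^{-i\theta}$ | $1/4$ | $-ie^{-i\sigma\xi}$ |
| $e^{i(J\theta+j\vartheta)}$ | $1/(4N)$ | $-ie^{i\xi}$ |
| $e^{-i(J\theta+j\vartheta)}$ | $1/(4N)$ | $ie^{-i\xi}$ |

The functions $\sqrt{\lambda_l}e_l$ form an orthonormal basis of $H$ in which every $K^s$ is a diagonal contraction. Put $\nu_l=\mathbb E\chi_l$ and $\nu=e^{-1/2}$. For $l\ne0$ we have $|i-\nu_l|\ge1-\nu$.

Define the matrices

$$\mathsf G_{kl}=\hat{\mathbb E}\big[\overline{e_k(x)}e_l(x)\big],\qquad\mathsf A_{kl}=\hat{\mathbb E}\big[\overline{e_k(x)}e_l(x)(i-\chi_l)\big].$$

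Proposition 2.1, with $a_1,a_2,a_3$ of order $N$, gives in operator norm

$$\mathsf G=I+o_P(1),\qquad\mathsf A=\operatorname{diag}(i-\nu_l)+o_P(1).\tag{4.3}$$

We may therefore restrict attention to the event $C/2\le\hat C\le2C$.

*Step 3: the contribution of the regularization.* The spectrum of $\hat C$ lies in $[1/(8N),1]$. Since $N\alpha\to0$, condition (3.1) shows that, for large $m$, $g_\alpha\ne0$ and $|h_\alpha(\lambda)|\le2\gamma_p\alpha^p\lambda^{1-p}$ on this interval. Thus $\hat\Pi=h_\alpha(\hat C)$ is defined. The Hermitian matrix $\mathsf P_{kl}=\langle\hat\Pi e_l,e_k\rangle$ represents $C^{-1/2}\hat\Pi C^{-1/2}$, so

$$\|\mathsf P\|\le\gamma(N\alpha)^p\to0.$$

We have $\|(\hat C-\frac14)e_0\|=\|(\hat{\mathbb E}-\mathbb E)\Phi(x)e_0(x)\|=O_P(m^{-1/2})$. Hence the spectral measure of $\hat C$ associated with $e_0$ gives mass $O_P(1/m)$ to $[0,1/8]$. Using (4.2), we bound the corner entry and the zeroth column of $\mathsf P$:

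$$|\mathsf P_{00}|=O_P\big(\alpha^p(1+N^{p-1}/m)\big)=o_P(\sigma\varepsilon),$$

$$\|\mathsf P_{\cdot0}\|\le\sqrt2\,\|\hat C^{-1/2}\hat\Pi e_0\|=O_P\big(\alpha^p+(N\alpha)^p\sqrt\varepsilon/N\big)=o_P(\sigma\sqrt\varepsilon).$$

*Step 4: an eigenvalue outside the disk.* A number $\zeta$ is an eigenvalue of $\hat K_\alpha$ exactly when $\zeta(\hat C+\hat\Pi)-\hat B$ is singular, that is, when the matrix

$$\mathsf A+(\zeta-i)\mathsf G+\zeta\mathsf P\tag{4.4}$$

is singular. Set $\zeta=i(1+\sigma\varepsilon z)$. The remainders below are uniform in $|z|\le3$.

Let $\mathsf r=(\mathsf A_{0l})_{l\ne0}$ and $\mathsf c=(\mathsf A_{l0})_{l\ne0}$. Their entries have mean zero and variances at most $4/m$ and $\sigma^2/m$, respectively. Therefore

$$\|\mathsf r\|=O_P(\sqrt\varepsilon),\qquad\|\mathsf c\|=O_P(\sigma\sqrt\varepsilon).$$

By Step 3 and (4.3), the corresponding row and column of (4.4) differ from $\mathsf r$ and $\mathsf c$ by $o_P(\sigma\sqrt\varepsilon)$. The block with indices $k,l\neq0$ is $\Lambda+o_P(1)$, where $\Lambda=\operatorname{diag}(i-\nu_l)_{l\ne0}$ has a uniformly bounded inverse. Finally, $\mathsf G_{00}=1$ and $\mathsf A_{00}=O_P(\sigma^2+\sigma m^{-1/2})=o_P(\sigma\varepsilon)$. With probability tending to one, the Schur complement of that block is thus holomorphic in $z$ and equals

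$$i\sigma\varepsilon z-\mathsf r\Lambda^{-1}\mathsf c+o_P(\sigma\varepsilon).\tag{4.5}$$

Write $\mathsf r\Lambda^{-1}\mathsf c=m^{-2}\sum_{a,b=1}^m\Theta_{ab}$, where

$$\Theta_{ab}=(i-\chi_0(\xi_b))\sum_{l\ne0}\frac{i-\chi_l(\xi_a)}{i-\nu_l}\,(e_l\bar e_0)(x_a-x_b).$$

For $a\ne b$, the variable $\Theta_{ab}$ has conditional mean zero given either observation, and $\mathbb E|\Theta_{ab}|^2\le\gamma\sigma^2N$ by orthogonality of the characters. These terms contribute $O_P(\sigma\sqrt N/m)=o_P(\sigma\varepsilon)$.

The variables $\Theta_{aa}/(\sigma N)$ are independent and bounded by $\gamma|\xi_a|$. By dominated convergence and the identity $\mathbb E\,\xi e^{\pm i\xi}=\pm i\nu$, their common mean tends to

$$\mathbb E\,\xi\Big(\frac{1+e^{i\xi}}{1+\nu}+\frac{1-e^{-i\xi}}{1-\nu}\Big)=iz_0,\qquad z_0=\frac{2\nu}{1-\nu^2}\in(1,2).$$

Thus (4.5) equals $i\sigma\varepsilon(z-z_0+o_P(1))$. By Rouché's theorem, with probability tending to one it vanishes at a point with $|z-z_0|<1$. There $\operatorname{Re}z>0$, and so $|\zeta|>1$. □

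In both examples $C$ is injective, so the unstable eigenvalue makes $\|\hat K_\alpha^n\|_{H\to L_{2,\mu}}$ grow exponentially.

Call a parameter choice $(\alpha_m)$ *stable* if $\mathbb P(\operatorname{spr}\hat K_{\alpha_m}>1)\to0$ uniformly over all systems and kernels of Section 2.

**Corollary 4.2.** *(a) For a regular method of order $p\ge1$, the choice $\alpha\asymp m^{-1/2}$ is stable if and only if $p<2$.*

*(b) Let any method of qualification at least $p\ge2$ be used with a stable parameter choice. Then there are kernels, depending on $m$, with $\|K^t\|_{H\to H}=1$ and, for all samples,*

$$m^{1/(2p)}\|K^t-\hat K_\alpha\|_{H\to L_{2,\mu}}\to\infty.$$

*In particular, the uniform accuracy $O(m^{-1/4})$ is lost.*

*(c) For a method of infinite qualification, such as spectral cut-off, no choice $\alpha=O(m^{-a})$ with $a>0$ is stable.*

*Proof.* If $p<2$ and $\alpha\asymp m^{-1/2}$, then $m\alpha^\kappa\asymp m^{(2-p)/4}$, and Theorem 4.1 applies with $\delta=1/m$. On the other hand, Theorem 4.2(i), applied along subsequences, shows that every stable choice satisfies $m\alpha^p\to\infty$. This proves (a) and (c).

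For (b), take the constant kernel $k\equiv\lambda:=\alpha/(2\gamma_0)$. Then $K^t$ is the identity on $H$, while $\hat K_\alpha$ is multiplication by $\lambda g_\alpha(\lambda)\le1/2$. The error is at least $\sqrt\lambda/2$, and $m\alpha^p\to\infty$ gives the claim. □

**Remark 4.1.** For the Tikhonov method, an elementary argument gives stability as soon as $\|\hat{\mathbb E}\,\Phi(y)\otimes\Phi(y)-\hat C\|<\alpha$. The covariance estimate used in [11] guarantees this for $\alpha\gtrsim m^{-1/2}$, whereas the true threshold is $m^{-2/3}$. The instability below it comes from the diagonal terms $\Theta_{aa}$, which are analogous to Nagar's bias in instrumental variable regression [9].

**Remark 4.2.** The bounds of [5] involve the sum of the norms of all powers of the deflated Koopman operator, and they deteriorate as mixing slows down. The analysis of kernel temporal difference learning in [4] concerns the Tikhonov operator $\hat M$ at a fixed real $\omega<1$, with bounds depending on $(1-\omega)^{-1}$. The constants in Proposition 3.3 and Theorem 4.1 are independent of the dynamics, of $\omega$ and of the horizon. For bounded $A$, Corollary 4.1 gives consistent Tikhonov forecasts over any $n=o\big((m/\log^2m)^{2/3}\big)$ steps, with no spectral gap.

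**Remark 4.3.** The conditions on $m\alpha^\kappa$ in Theorems 4.1 and 4.2(ii) differ by a factor $\log^2m$, which we have not removed. The threshold is a worst-case one for independent pairs. A particular system and kernel may remain stable for smaller $\alpha$.

## References

1. Bakushinskii, A.B.: A general method of constructing regularizing algorithms for a linear ill-posed equation in Hilbert space. USSR Comput. Math. Math. Phys. **7**, 279–287 (1967)
2. Birman, M.Sh., Solomyak, M.: Double operator integrals in a Hilbert space. Integral Equations Operator Theory **47**, 131–168 (2003)
3. Dahlquist, G.: A special stability problem for linear multistep methods. BIT **3**, 27–43 (1963)
4. Duan, Y., Wang, M., Wainwright, M.J.: Optimal policy evaluation using kernel-based temporal difference methods. ArXiv: 2109.12002
5. Inzerilli, P., Kostic, V., Lounici, K., Novelli, P., Pontil, M.: Consistent long-term forecasting of ergodic dynamical systems. ArXiv: 2312.13426
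6. Klus, S., Schuster, I., Muandet, K.: Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. J. Nonlinear Sci. **30**, 283–315 (2020)
7. Kostic, V., Lounici, K., Novelli, P., Pontil, M.: Sharp spectral rates for Koopman operator learning. ArXiv: 2302.02004
8. Minsker, S.: On some extensions of Bernstein's inequality for self-adjoint operators. Statist. Probab. Lett. **127**, 111–119 (2017). ArXiv: 1112.5448
9. Nagar, A.L.: The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. Econometrica **27**, 575–595 (1959)
10. Ollivier, Y.: Approximate temporal difference learning is a gradient descent for reversible policies. ArXiv: 1805.00869
11. Pereverzyev, S., Solodky, S.: General regularization scheme in data-driven learning of Koopman operators. J. Appl. Numer. Anal. **2**, 77–84 (2024)
12. Philipp, F., Schaller, M., Worthmann, K., Peitz, S., Nüske, F.: Error bounds for kernel-based approximations of the Koopman operator. Appl. Comput. Harmon. Anal. **71**, 101657 (2024)
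13. Tsitsiklis, J.N., Van Roy, B.: An analysis of temporal-difference learning with function approximation. IEEE Trans. Automat. Control **42**, 674–690 (1997)
14. Van Gestel, T., Suykens, J.A.K., Van Dooren, P., De Moor, B.: Identification of stable models in subspace identification by using regularization. IEEE Trans. Automat. Control **46**, 1416–1420 (2001)
15. Wormell, C.: Sampling pseudospectrum for data-driven matrices. ArXiv: 2605.15234
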